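\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{{\mathsf T}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\vb}{{\bm b}}\newcommand{\vc}{{\bm c}}\newcommand{\ve}{{\bm e}}
\newcommand{\vg}{{\bm g}}\newcommand{\vh}{{\bm h}}\newcommand{\vp}{{\bm p}}
\newcommand{\vq}{{\bm q}}\newcommand{\vr}{{\bm r}}\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}\newcommand{\vw}{{\bm w}}\newcommand{\vx}{{\bm x}}
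\newcommand{\vy}{{\bm y}}\newcommand{\vz}{{\bm z}}
\newcommand{\vpsi}{{\bm\psi}}\newcommand{\val}{{\bm\alpha}}
\newcommand{\mB}{{\bm B}}\newcommand{\mG}{{\bm G}}\newcommand{\mH}{{\bm H}}
\newcommand{\mI}{{\bf I}}\newcommand{\mP}{{\bm P}}\newcommand{\mQ}{{\bm Q}}
\newcommand{\mW}{{\bm W}}\newcommand{\mX}{{\bm X}}
\newcommand{\mPhi}{{\bm\Phi}}\newcommand{\mPsi}{{\bm\Psi}}
\newcommand{\mPi}{{\bm\Pi}}\newcommand{\mSig}{{\bm\Sigma}}

\title{Collaborative Compressive Sensing Below the Sparsity Level:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative compressive sensing decodes one measurement vector with $K$ dictionaries in each of which the signal is approximately $k$-sparse. It is known that no combination of the $K$ corresponding $\ell_1$ norms brings the number of Gaussian measurements below order $k$. We show that a polynomial-time decoder does. For any bank of orthonormal dictionaries we define a computable diversity $D\in[1,K]$, which equals $K$ for mutually unbiased bases. Once $D$ exceeds a logarithm and $k$ is at most a small fraction of the dimension, every fixed signal is recovered from $k/\sqrt D$ measurements, up to logarithmic factors. The error is within a constant of that obtained by fusing the $K$ sparse approximations of the uncompressed signal. A second bound assumes only low mutual coherence. The decoder averages $K$ matrices that describe likely supports and uses the leading eigenvectors of the average. We also prove a lower bound for low-degree polynomial tests which matches the rate $k/\sqrt K$ as a function of $k$ and $K$.
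\end{abstract}

\section{Introduction}
In compressive sensing (CS) \cite{crt,donoho}, a signal $\vx\in\R^N$ is to be reconstructed from
\begin{equation}\label{eq:y}
\vy=\mPhi\vx+\ve,
\end{equation}
where $\mPhi\in\R^{M\times N}$ is the \emph{sensing matrix} and $\ve$ is noise. Suppose that $\vx$ has $k$ nonzero coefficients in an orthonormal \emph{dictionary}. Then $O(k\log(N/k))$ Gaussian measurements suffice for $\ell_1$ minimization. Fewer than $k$ cannot suffice for any method, since the signals with a given support fill a $k$-dimensional subspace.

A signal may be sparse in several dictionaries at once. Carrillo et al.\ \cite{sara} exploited this by promoting sparsity on average over a concatenation of bases. Zhu, Li, Ding, Li and He \cite{ccs} proposed \emph{collaborative CS} (CCS), in which $K$ systems with different dictionaries decode the same $\vy$ and their outputs are fused. They showed that fusing $K$ equally accurate estimates with independent errors divides the mean squared error by $K$, and they measured clear gains on images. Independence is an assumption in that calculation, and the errors in their experiments are correlated. This leaves a basic question open: \emph{how many measurements can an efficient decoder save by using $K$ dictionaries instead of one?}

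The existing theory is mostly negative. Oymak, Jalali, Fazel, Eldar and Hassibi \cite{ojfeh} proved that minimizing any combination of structure-promoting norms requires, in order of magnitude, as many Gaussian measurements as using the best single norm; see also \cite{mu,ksj}. For signals whose nonzero coefficients have comparable sizes, this is at least of order $k$, however large $K$ is. On the positive side, Oymak and Hassibi \cite{jbp} reached $O(k\log\log N)$ measurements for a class of signals sparse in both time and frequency. We know of no earlier polynomial-time guarantee below order $k$ for general signals that are sparse in several incoherent bases.

This paper makes the following contributions.
\begin{itemize}
\item We give a polynomial-time decoder that reaches relative error $\epsilon$ from
\[
M=O\Big(\frac{k}{\sqrt D}\,\sqrt{\log\frac{KN}{k}}\,\log\frac1\epsilon\Big)
\]
Gaussian measurements, where $D$ is the diversity of the bank (Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}). The dictionaries, supports and coefficients are deterministic. If we assume only that the mutual coherence is $N^{-1/2}$ up to logarithms, the rate is $k/\sqrt K+k^2/N+k^{4/5}$ up to logarithms.
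\item For signals that are not sparse, the decoder matches, up to a constant, the error of a fusion rule applied to the uncompressed signal. For independently drawn dictionaries this gives squared error $O(1/K)$, the decay anticipated in \cite{ccs}, even when every $k$-term approximation in every dictionary misses half of the energy (Corollary~\ref{cor:1overK}).
\item We give evidence that the square root is the limit of efficient collaboration. On a family of instances covered by our upper bound, low-degree polynomials cannot detect the signal from slightly fewer than $k/\sqrt K$ measurements (Theorem~\ref{thm:low}).
\end{itemize}

Several related works should be mentioned. For matrices that are both sparse and of low rank, the barrier of \cite{ojfeh} has been avoided with specially nested measurements \cite{br} or for signals with dominant entries \cite{lwb}. We use neither device. The guarantees for redundant frames in \cite{cenr,gkm} concern $\ell_1$-analysis minimization, to which the barrier applies. Sparse estimates within a single dictionary are fused in \cite{ey,ach}. Our spectral step descends from the reweighted second-moment matrices used to find a sparse vector planted in a random subspace \cite{hsss,mw}, and from Gaussian contractions in tensor decomposition \cite{mss}. Alternating between capturing part of a residual and sparsifying an iterate resembles the head and tail projections of \cite{his}, and the use of fresh measurements in each round is as in \cite{gross}. The lower bound adapts the low-degree calculation of \cite{mw} to orthogonal matrices.

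\medskip
\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $s_n(\cdot)$ is the $n$-th largest singular value. $\mP_V$ is the orthogonal projector onto $V$, $\bm 1_S$ is the indicator vector of $S$, and $\circ$ is the entrywise product. Scalar functions act on vectors entrywise, and $\soft(t;\theta)=\operatorname{sign}(t)\max(|t|-\theta,0)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The entries of $\mPhi$ are independent $\mathcal N(0,1)$ variables.

Section~\ref{sec:frame} sets up the framework. The decoder is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:perf}. Section~\ref{sec:ex} treats two families of dictionaries, Section~\ref{sec:low} gives the lower bound, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{A Framework for Sparsity in Many Dictionaries}\label{sec:frame}
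Let $\mPsi_1,\dots,\mPsi_K$ be $N\times N$ orthogonal matrices, with $K\ge2$ and $N\ge4$. Write $\mPsi=[\mPsi_1\ \cdots\ \mPsi_K]$, and call its columns $\vpsi_1,\dots,\vpsi_{KN}$ the atoms. Then $\mPsi\mPsi^\T=K\mI$. The sparsity level $k$ is an integer with $1\le k\le N/2$.

\subsection{Diversity and coherence}
Identical dictionaries cannot help each other, so we need to measure how different they are. For $\vw\in\R^{KN}$ define
\[
\cM(\vw):=\frac1K\sum_jw_j\vpsi_j\vpsi_j^\T,\qquad
\cM_0(\vw):=\cM(\vw)-\frac{\tr\cM(\vw)}{N}\mI .
\]
Note that $\|\cM(\vw)\|\le\|\vw\|_\infty$. Let $\mG$ be the Gram matrix of the traceless matrices $\vpsi_j\vpsi_j^\T-\mI/N$. Its entries are $\ip{\vpsi_j}{\vpsi_l}^2-1/N$.

\begin{definition}
The \emph{diversity} of the bank is $D:=K/\|\mG\|$. Its \emph{mutual coherence} $\mu$ is the largest $|\ip{\vpsi_j}{\vpsi_l}|$ over $j\ne l$.
\end{definition}

Since $\|\cM_0(\vw)\|_F^2=K^{-2}\vw^\T\mG\vw$, we have
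\begin{equation}\label{eq:div}
\|\cM_0(\vw)\|_F^2\le\frac{\|\vw\|^2}{KD}.
\end{equation}
The matrix $\mG$ is positive semi-definite and its $K$ diagonal blocks have norm one, so $1\le\|\mG\|\le K$. It also has trace $K(N-1)$ and rank at most $(N-1)(N+2)/2$. Hence $1\le D\le\min(K,N)$. If the bases are mutually unbiased, meaning that atoms from different bases have inner products $\pm N^{-1/2}$, then $\mG$ is block diagonal and $D=K$.

Let $\mQ$ have entries $\ip{\vpsi_j}{\vpsi_l}^2$ off the diagonal and zeros on it. Its entries lie in $[0,\mu^2]$ and its rows sum to $K-1$. Thus $\|\mQ\|\le K$, $\|\mQ\|_F\le\mu K\sqrt N$, and
\begin{equation}\label{eq:coh}
\|\cM_0(\vw)\|_F^2\le\|\cM(\vw)\|_F^2=\frac{\|\vw\|^2+\vw^\T\mQ\vw}{K^2}\le\frac{\|\vw\|^2+\mu^2\|\vw\|_1^2}{K^2}.
\end{equation}
We always have $N^{-1/2}\le\mu\le1$.

\subsection{Stable fusion rules}
We allow $k$ coefficients per dictionary on average. Define
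\[
\|\vx\|_{(k)}^2:=\frac1K\max_{|S|=Kk}\sum_{j\in S}\ip{\vpsi_j}{\vx}^2,\qquad
\Delta_k(\vx)^2:=\|\vx\|^2-\|\vx\|_{(k)}^2 .
\]
Then $\Delta_k(\vx)^2$ is at most the average, over the dictionaries, of the squared error of the best $k$-term approximation.

\begin{definition}
Let $A\ge1$. A map $\cF:\R^N\to\R^N$ is a \emph{$(k,A)$-stable fusion rule} if $\|\cF(\vx)-\cF(\vx')\|\le A\|\vx-\vx'\|_{(k)}$ for all $\vx,\vx'$.
\end{definition}

The main example is a plain average of sparse approximations. For $\vc\in\R^{KN}$, let $\theta(\vc)$ be the mean of the magnitudes of ranks $Kk+1,\dots,2Kk$ in decreasing order. Put
\begin{equation}\label{eq:F0}
\cF_0(\vx):=\frac1K\sum_{i=1}^K\mPsi_i\soft\big(\mPsi_i^\T\vx;\theta(\mPsi^\T\vx)\big).
\end{equation}

\begin{lemma}\label{lem:F0}
The rule $\cF_0$ is $(k,7)$-stable, and $\|\vx-\cF_0(\vx)\|^2\le2\Delta_k(\vx)^2$.
\end{lemma}
\begin{proof}
Put $J=Kk$, $\vc=\mPsi^\T\vx$ and $\vc'=\mPsi^\T\vx'$, with thresholds $\theta\le\theta'$, say. The $J$ largest entries of $\vc-\vc'$ have Euclidean norm $b=\sqrt K\|\vx-\vx'\|_{(k)}$. The sum $\Sigma_r$ of the $r$ largest magnitudes is a norm, and $\theta=(\Sigma_{2J}(\vc)-\Sigma_J(\vc))/J$. Hence $\theta'-\theta\le3\Sigma_J(\vc-\vc')/J\le3b/\sqrt J$. Each of $\soft(\vc;\theta)$, $\soft(\vc;\theta')$ and $\soft(\vc';\theta')$ has at most $2J$ nonzero entries. Therefore
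\[
\|\soft(\vc;\theta)-\soft(\vc;\theta')\|\le3\sqrt2\,b,\qquad
\|\soft(\vc;\theta')-\soft(\vc';\theta')\|\le2b .
\]
Stability follows from $\|\mPsi\|=\sqrt K$. For the second claim,
\[
K\|\vx-\cF_0(\vx)\|^2\le\sum_j\min(c_j^2,\theta^2)\le J\theta^2+K\Delta_k(\vx)^2,
\]
and $J\theta^2\le K\Delta_k(\vx)^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The limit of $\ell_1$-based collaboration}
For comparison, we record a simple form of the barrier of \cite{ojfeh}. Call $\widehat\vx$ an \emph{$\ell_1$ estimate} if it minimizes a function of $(\|\mPsi_1^\T\vx'\|_1,\dots,\|\mPsi_K^\T\vx'\|_1)$ subject to $\mPhi\vx'=\vy$, where the function strictly increases whenever all its arguments do. This covers a single norm, a weighted sum and the maximum.

\begin{lemma}\label{lem:barrier}
Let $\|\vx\|=1$, $\|\mPsi^\T\vx\|_\infty\le B/\sqrt k$, $\ve=\bm0$ and $M\le N$. With probability at least $0.9$, every convex combination $\widehat\vx$ of $\ell_1$ estimates satisfies $\|\widehat\vx-\vx\|\ge1-B\sqrt{10M/k}$.
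\end{lemma}
\begin{proof}
The projection of $\vx$ onto the row space of $\mPhi$ is feasible and has mean squared norm $M/N$. With probability at least $0.9$, all $K$ of its $\ell_1$ norms are therefore at most $\sqrt{10M}$. Each $\ell_1$ estimate then has at least one $\ell_1$ norm this small, so its inner product with $\vx$ is at most $B\sqrt{10M/k}$. This bound passes to convex combinations.
\end{proof}

\section{An Algorithm Based on Spectral Fusion}\label{sec:alg}
With $M\ll k$, a single dictionary gives only a faint indication of which of its atoms are active. We let each dictionary report that indication as a matrix, and we average the matrices. Define
\begin{equation}\label{eq:W}
\varphi(t):=1-\sqrt2\,e^{-t^2/2},\qquad
\mW(\vu):=\frac1K\sum_{i=1}^K\mPsi_i\diag\big(\varphi(\mPsi_i^\T\vu)\big)\mPsi_i^\T-\frac{\vu\vu^\T}{2N}.
\end{equation}
Let $M=2mT$, and split \eqref{eq:y} into blocks $\vy_r=\mPhi_r\vx+\ve_r$, $r=1,\dots,2T$, of $m$ rows each. The \emph{leading} eigenvectors of a symmetric matrix are those whose eigenvalues are largest in absolute value.

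\begin{algorithm}[htb]
\caption{Collaborative decoding by spectral fusion}\label{alg}
\noindent{\it Input}: the blocks $(\mPhi_r,\vy_r)$, the dictionaries, and a $(k,A)$-stable rule $\cF$.

\noindent{\it Initialization}: $\vx_0=\bm0$, $\gamma=1/(4A)$, $n=\lceil\gamma^2m/100\rceil$.

\noindent{\it For $t=1,\dots,T$}:
\begin{itemize}
\item Compute $\vr=\vy_{2t-1}-\mPhi_{2t-1}\vx_{t-1}$ and $\vu=\mPhi_{2t-1}^\T\vr/\|\vr\|$, with $\vu=\bm 0$ if $\vr=\bm0$.
\item Let $V$ be the span of the $2n$ leading eigenvectors of $\mW(\vu)$.
\item Let $U=V+\operatorname{span}\{\cF(\vx_{t-1})-\vx_{t-1}\}$.
\item Set $\vx_t=\argmin_{\vx'\in\vx_{t-1}+U}\|\vy_{2t}-\mPhi_{2t}\vx'\|$.
\end{itemize}
\noindent{\it Output}: $\vx_T$.
\end{algorithm}

\noindent{\bf Remark 3.1:}
\begin{itemize}
\item Here is the reason for the square root. For a unit signal, the first back-projection $\vu$ is roughly $\sqrt m\,\vx$ plus white noise. The weight $\varphi(\ip{\vpsi_j}{\vu})$ has mean zero on an inactive atom, mean of order $m/k$ on a typical active atom, and fluctuations of order one. Every dictionary's active atoms span a space containing $\vx$, so the gain $m/k$ in the direction $\vx$ survives averaging. The fluctuations shrink to about $D^{-1/2}$. The two balance at $m\approx k/\sqrt D$.
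\item The $K$ matrices are functions of the same vector $\vu$, so they are not independent. The last term in \eqref{eq:W} removes a fluctuation that they share. What replaces independence in the proof is the identity \eqref{eq:sym}.
\end{itemize}

\section{Performance Analysis}\label{sec:perf}
\subsection{Implementation complexity}
Forming $\mW(\vu)$ directly costs $O(KN^3)$ operations, and its $K$ summands can be computed in parallel. A round also requires one $N\times N$ symmetric eigendecomposition, one least squares problem and one evaluation of $\cF$. Evaluating $\cF_0$ takes $2K$ transforms and a sort. The sensing matrix does not depend on the dictionaries.

\subsection{Convergence analysis}
Put $\Lambda:=\log(KN/k)$ and
\begin{equation}\label{eq:mstar}
m_*:=\min\left\{k\sqrt{\frac\Lambda D},\quad k\sqrt{\frac\Lambda K}+\mu^2k^2+\big(\Lambda^2\mu^2Nk^4\big)^{1/5}\right\}.
\end{equation}
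In this section $C_0$ is a sufficiently large absolute constant, and we assume
\begin{equation}\label{eq:hyp}
C_0A^4k\le N,\qquad C_0A^{10}(1+m_*)\le m\le k .
\end{equation}
The central lemma says that if a vector has a fixed share of its energy on $k$ atoms per dictionary, then spectral fusion captures a fixed share of it.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:hyp}, and let $\gamma,n$ be as in Algorithm~\ref{alg}. Let $\vh$ be a unit vector with $\|\vh\|_{(k)}\ge\gamma$, let $\sqrt m/4\le a\le2\sqrt m$, and let
\[
\vu=a\vh+(\mI-\vh\vh^\T)\vg,\qquad\vg\sim\mathcal N(\bm0,\mI).
\]
With probability at least $3/4$, the span $V$ of the $2n$ leading eigenvectors of $\mW(\vu)$ satisfies $\|\mP_V\vh\|\ge\gamma/2$.
\end{lemma}

The proof is in Appendix~\ref{app:key}. When the current error does not have such a share, the fusion rule reduces it instead. This gives the main result.

\begin{theorem}\label{thm:main}
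Let $\cF$ be $(k,A)$-stable and assume \eqref{eq:hyp}. Fix any $\vx\in\R^N$ and any noise vector with $\|\ve_r\|\le\sigma\sqrt m$ for all $r$. With $M=2mT$ Gaussian measurements, Algorithm~\ref{alg} satisfies
\[
\E\|\vx_T-\vx\|^2\le e^{-T/(256A^2)}\|\vx\|^2+96\,\|\vx-\cF(\vx)\|^2+217\,\sigma^2 .
\]
For $\cF=\cF_0$ and $A=7$, the middle term is at most $192\,\Delta_k(\vx)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:exact}
Assume \eqref{eq:hyp} with $A=7$. Let $\ve=\bm0$, and let $\mPsi^\T\vx$ have at most $Kk$ nonzero entries. For $\epsilon,\delta\in(0,1/2)$, Algorithm~\ref{alg} with $\cF_0$ and $M=O(m\log\frac1{\epsilon\delta})$ achieves $\|\vx_T-\vx\|\le\epsilon\|\vx\|$ with probability at least $1-\delta$. If all nonzero entries of $\mPsi^\T\vx$ exceed $2\epsilon\|\vx\|$ in magnitude, then $m$ further measurements and one linear system give $\vx$ exactly, with the same probability.
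\end{corollary}
\begin{proof}
The first claim follows from $\Delta_k(\vx)=0$ and Markov's inequality. Under the additional assumption, the set $S$ of the $Kk$ largest entries of $\mPsi^\T\vx_T$ contains the support of $\mPsi^\T\vx$. Let $Z\ni\vx$ be the space of vectors orthogonal to all atoms outside $S$. The matrix $\cM(\bm1_S)$ has trace $k$ and acts as the identity on $Z$. By \eqref{eq:div} and \eqref{eq:coh},
\[
(1-k/N)^2\dim Z\le k/D,\qquad \dim Z\le k/K+\mu^2k^2 .
\]
Hence $\dim Z\le m$, and a fresh block is almost surely injective on $Z$.
\end{proof}

\noindent{\bf Remark 4.1:}
\begin{itemize}
\item For fixed $A$ and large $k$, the second condition in \eqref{eq:hyp} can be met as soon as $D$ is a large multiple of $\Lambda$. When $k/N$ and $\epsilon$ are fixed and the bases are mutually unbiased, $M/k=O(\sqrt{\log K/K})$, uniformly in $N$.
\item The guarantee is for a signal and a noise vector chosen independently of $\mPhi$. We do not claim that one draw of $\mPhi$ works for all signals. The constants are large and have not been optimized.
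\end{itemize}

\section{Examples}\label{sec:ex}
\subsection{Directional dictionaries}
Let $q$ be a power of two, and regard a signal as an image on $\mathbb F_q^2$, so that $N=q^2$. Fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$. For a slope $a\in\mathbb F_q$, the atoms
\[
\psi_{a,b,c}(s,t)=q^{-1/2}\,1\{t=as+b\}\,\chi(cs),\qquad b,c\in\mathbb F_q,
\]
form an orthonormal basis, which applies a Walsh transform along each line of that slope. Lines of different slopes meet in one point. Any $K$ slopes therefore give mutually unbiased bases \cite{wb}, and $D=K$.

Take the slopes to be the elements of a proper subfield of size $K$, and let $\mathbb H\subset\mathbb F_q$ be a hyperplane over that subfield. For $u,v\in\mathbb H$, the image $\chi(us+vt)$ has frequency $u+av\in\mathbb H$ along every line of slope $a$. These images span a space of dimension $N/K^2$, all of whose elements are $k$-sparse in every dictionary with $k=N/K$. So in this example no decoder can recover all simultaneously sparse signals from fewer than $k/K$ measurements.

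\subsection{Independent dictionaries}
The following model idealizes dictionaries that are fitted to a signal independently of each other. Fix unit vectors $\vx,\vc_1,\dots,\vc_K$, and draw the $\mPsi_i$ independently and uniformly from the orthogonal matrices satisfying
\begin{equation}\label{eq:model}
\mPsi_i^\T\vx=\vc_i .
\end{equation}

\begin{lemma}\label{lem:rand}
In model \eqref{eq:model}, $K/D\le30\sum_i\|\vc_i\|_4^4+3\log N$ with probability at least $1-1/N$.
\end{lemma}

The proof is in Appendix~\ref{app:rand}. For example, let each $\vc_i$ have $k$ entries $\pm k^{-1/2}$, with $\log^2N\ll K\le k\ll N$. Then $D\ge K/(33\log N)$ with high probability, and Algorithm~\ref{alg} reaches any fixed accuracy from $O(k\log N/\sqrt K)$ measurements. At that rate, by Lemma~\ref{lem:barrier}, $\ell_1$ estimates and their averages have relative error at least $1-o(1)$. Sparsity can also be far from exact.

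\begin{corollary}\label{cor:1overK}
In model \eqref{eq:model}, let each $\vc_i$ have $k$ entries of magnitude $(2k)^{-1/2}$ and $N-k$ entries of magnitude $(2(N-k))^{-1/2}$. Let $\ve=\bm0$ and $C\log^2N\le K\le k\le N/C$, where $C$ is a large absolute constant. With $M=O(k\log N\log K/\sqrt K)$ measurements and a multiple of $\cF_0$ as its rule, Algorithm~\ref{alg} achieves $\|\vx_T-\vx\|^2=O(1/K)$ with probability at least $0.9$.
\end{corollary}
\begin{proof}
The threshold is $\theta=(2(N-k))^{-1/2}$. Hence $\soft(\vc_i;\theta)=\kappa\vc_i+\vw_i$, where $\vw_i\perp\vc_i$, $\|\vw_i\|\le1$ and $\kappa=\frac12\big(1-\sqrt{k/(N-k)}\big)\ge\frac14$. The vectors $\mPsi_i\vw_i$ are independent and rotation invariant in $\vx^\perp$, so they are centered. The rule $\cF=\cF_0/\kappa$ is $(k,28)$-stable and satisfies $\E\|\vx-\cF(\vx)\|^2\le16/K$. By Lemma~\ref{lem:rand}, $m_*\le6k\log N/\sqrt K$ with probability at least $1-1/N$. On this event, apply Theorem~\ref{thm:main} with $T=O(\log K)$, and conclude with Markov's inequality.
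\end{proof}

\section{Optimality of the Square Root}\label{sec:low}
Consider two distributions of $(\mPsi_1,\dots,\mPsi_K,\mPhi,\vy)$.
\begin{itemize}
\item Under $\mathbb P_1$, $\vx$ is a uniform unit vector. Independently, each $\vc_i$ is a uniform unit vector on a uniformly chosen support of size $k$. The dictionaries follow \eqref{eq:model}, and $\vy=\mPhi\vx$.
\item Under $\mathbb P_0$, the dictionaries are Haar distributed, $\vy\sim\mathcal N(\bm0,\mI)$, and all components are independent.
\end{itemize}

When $k=o(N)$, a decoder with error at most $0.1$ distinguishes the two. Accept if its output has norm at least $0.9$ and lies within $0.1$ of a $k$-sparse vector in each of $\mPsi_1$ and $\mPsi_2$. Acceptance forces a $k\times k$ submatrix of $\mPsi_1^\T\mPsi_2$ to have norm above $0.9$. By a union bound over supports and $1/4$-nets, this has $\mathbb P_0$-probability at most $(9eN/k)^{2k}e^{-N/10}=o(1)$.

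\begin{theorem}\label{thm:low}
Let $R\ge1$ be an integer with $36R^{11}\sqrt N\le k\le N$. Every polynomial $P$ of degree at most $R$ in the entries of $(\mPsi_1,\dots,\mPsi_K,\mPhi,\vy)$ satisfies
\[
(\E_1P-\E_0P)^2\le\left[\exp\Big(6M\sqrt{R/N}+162R^{22}\frac{KN}{k^2}\Big)-1\right]\Var_0P .
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. To compare the two bounds, fix $\omega\in(0,1)$ and let $k\to\infty$ with
\[
K=\lfloor k^\omega\rfloor,\qquad R\to\infty,\quad R=k^{o(1)},\qquad N=\lfloor k^2/(KR^{23})\rfloor .
\]
Then $k=o(N)$. Since $\E\|\vc_i\|_4^4=3/(k+2)$, Lemma~\ref{lem:rand} gives $D\gtrsim K/\log k$ with probability $1-o(1)$. So Algorithm~\ref{alg} succeeds with probability $0.99$ from $O(k\log k/\sqrt K)$ measurements. On the other hand, if $M\le k/(R^{13}\sqrt K)$, the bracket in Theorem~\ref{thm:low} is $O(1/R)$, and no polynomial of degree $R$ separates the two distributions.

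\medskip
\noindent{\bf Remark 6.1:} Failure of low-degree tests is a standard form of evidence for computational hardness \cite{kwb}, but it is not a proof that all polynomial-time decoders fail. The comparison concerns the rate as a function of $k$ and $K$, with $N$ close to $k^2/K$. We do not prove a matching lower bound for every $N$.

\section{Conclusion}\label{sec:con}
Sparsity in $K$ diverse dictionaries lets an efficient decoder work with about $k/\sqrt K$ measurements, whereas combinations of $\ell_1$ norms need order $k$. The gain comes from fusing support information before any dictionary commits to an estimate. It remains open whether the guarantee can be made uniform over signals, and whether about $k/K$ measurements suffice for mutually unbiased bases when computation is unlimited.

\appendix
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We use three standard inequalities. Let $\vg,\vg'$ be independent standard Gaussian vectors, and let $\Theta$ be a smooth vector- or matrix-valued map whose derivative $\Theta'$ grows at most polynomially.
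\begin{itemize}
\item The Gaussian Poincar\'e inequality: $\E\|\Theta(\vg)-\E\Theta\|^2\le\E\|\Theta'(\vg)\|_F^2$ for vector-valued $\Theta$.
\item The Maurey--Pisier inequality \cite{pisier}: $\E\|\Theta(\vg)-\E\Theta\|_\bullet\le\frac\pi2\E\|\Theta'(\vg)\vg'\|_\bullet$ for every norm $\|\cdot\|_\bullet$.
\item The noncommutative Khintchine inequality \cite{vh}: if $\mX$ is a symmetric matrix depending linearly on $\vg'$, then $\E\tr\mX^{2p}\le(2p)^p\tr[(\E\mX^2)^p]$ for integers $p\ge1$.
\end{itemize}
Constants hidden in $\lesssim$ do not depend on $C_0$. By \eqref{eq:hyp}, $\Lambda\ge1$ and $n\ge m_*\ge k/\sqrt K$, so $\log(N/n)\le\Lambda$.

\subsection*{Step 1: the mean}
Let $\vv=a\vh+\vg$ and $\xi=\ip{\vg}{\vh}$, so that $\vu=\vv-\xi\vh$. Both $\E\|\vu\|^2$ and $\E\|\vv\|^2$ are at most $5N$. Put $\nu_j=a\ip{\vpsi_j}{\vh}$, so that $\sum_j\nu_j^2\le4Km$. For a standard normal $Z$,
\[
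f(\nu):=\E\varphi(\nu+Z)=1-e^{-\nu^2/4},\qquad \E\varphi'(\nu+Z)=\frac\nu2(1-f(\nu)).
\]
We have $\nu^2/(4+\nu^2)\le f(\nu)\le\min(1,\nu^2/4)$, $|\varphi'|\le1$ and $|\varphi''|\le\sqrt2$. Let $\bm f=(f(\nu_j))_j$, $\mH=\cM(\bm f)\succeq0$ and $\mH_0=\cM_0(\bm f)$. Then $\|\bm f\|^2\le\|\bm f\|_1\le Km$. The mean of $\mW(\vv)$ is $\overline\mW=\mH-(a^2\vh\vh^\T+\mI)/(2N)$, and so
\begin{equation}\label{eq:mean}
\|\overline\mW-\mH\|\le3m/N,\qquad\|\overline\mW-\mH_0\|\le4m/N .
\end{equation}

Let $S$ attain $\beta:=\|\vh\|_{(k)}\ge\gamma$, and put $\vb=\cM(\bm1_S)\vh$. Then $\ip{\vb}{\vh}=\beta^2$ and $\|\vb\|\le\beta$. For any $\vz$, the Cauchy--Schwarz inequality gives
\[
\ip{\vb}{\vz}^2\le(\vz^\T\mH\vz)\,\frac1K\sum_{j\in S,\ \nu_j\ne0}\frac{\ip{\vpsi_j}{\vh}^2}{f(\nu_j)}
\le(\vz^\T\mH\vz)\Big(\frac{4k}{a^2}+1\Big)\le\frac{\vz^\T\mH\vz}{\tau},\qquad\tau:=\frac m{65k}.
\]
From now on fix the deterministic vector $\vz=(\mH+\tau'\mI)^{-1}\vb$, where $\tau'=\tau\gamma^4/64$. It satisfies
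\[
\vz^\T\mH\vz+\tau'\|\vz\|^2=\ip{\vb}{\vz}\le(\vz^\T\mH\vz/\tau)^{1/2}.
\]
Hence $\vz^\T\mH\vz\le1/\tau$ and $\tau'\|\vz\|^2\le1/(4\tau)$. Since $\vb-\mH\vz=\tau'\vz$,
\begin{equation}\label{eq:z}
\vz^\T\mH\vz\le\frac{65k}m,\qquad\|\vz\|\le\frac{260k}{\gamma^2m},\qquad\|\vb-\mH\vz\|\le\frac{\gamma^2}{16}.
\end{equation}

\subsection*{Step 2: four estimates}
Define
\[
\varepsilon_D=\frac1\gamma\sqrt{\frac\Lambda D}+\frac1{\gamma^2m},\qquad
\varepsilon_\mu=\frac1\gamma\left(\sqrt{\frac\Lambda K}+\mu\sqrt m+\Big(\frac{\Lambda^2\mu^2N}m\Big)^{1/4}\right),
\]
and $\varepsilon=\min(\varepsilon_D,\varepsilon_\mu)$. From $D\le N$, $\mu^2N\ge1$, $m\le N$ and $n\ge\gamma^2m/100$, we get $N^{-1/2}\le\varepsilon$, $1/n\lesssim\varepsilon$ and $\sqrt\mu\le\varepsilon_\mu$. We claim that
\begin{align}
s_n(\mH_0)&\lesssim\varepsilon,\label{eq:e1}\\
\E\|\mW(\vu)-\mW(\vv)\|&\lesssim\varepsilon,\label{eq:e2}\\
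\E\|(\mW(\vv)-\overline\mW)\vz\|&\lesssim\varepsilon\|\vz\|+\sqrt{k/N},\label{eq:e3}\\
\E s_n(\mW(\vv)-\overline\mW)&\lesssim\varepsilon.\label{eq:e4}
\end{align}
Each is proved with $\varepsilon_D$ from \eqref{eq:div} and with $\varepsilon_\mu$ from \eqref{eq:coh}.

\medskip\noindent{\it Proof of \eqref{eq:e1}.} The norm $\|\mH_0\|_F$ is at most $\sqrt{m/D}$ and at most $\sqrt{m/K}+\mu m$. Now use $s_n(\mH_0)\le\|\mH_0\|_F/\sqrt n$.

\medskip\noindent{\it Proof of \eqref{eq:e2}.} The difference is $\cM(\vw)-(\vu\vu^\T-\vv\vv^\T)/(2N)$, where $|w_j|\le|\xi|\,|\ip{\vpsi_j}{\vh}|$. The second term has norm at most $|\xi|(\|\vu\|+\|\vv\|)/(2N)$, whose mean is $O(N^{-1/2})$. Since $\|\vw\|\le|\xi|\sqrt K$, \eqref{eq:div} gives
\[
\|\cM(\vw)\|\le\|\cM_0(\vw)\|_F+\frac{\|\vw\|_1}{KN}\le|\xi|\,(D^{-1/2}+N^{-1/2}).
\]
For the coherence bound, the indices with $|\ip{\vpsi_j}{\vh}|\le\sqrt\mu$ contribute a matrix of norm at most $|\xi|\sqrt\mu$. The remaining entries of $\vw$ have $\ell_1$ norm at most $|\xi|K/\sqrt\mu$. By \eqref{eq:coh}, they contribute at most $|\xi|(K^{-1/2}+\sqrt\mu)$.

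\medskip\noindent{\it Proof of \eqref{eq:e3}.} Let $\val=\varphi'(\mPsi^\T\vv)$, so that $\|\val\|_\infty\le1$. The derivative of $\mW$ at $\vv$ in the direction $\vp$ is
\begin{equation}\label{eq:der}
\cM(\val\circ\mPsi^\T\vp)-\frac{\vp\vv^\T+\vv\vp^\T}{2N}.
\end{equation}
For all $\vp,\vq$ we have the symmetry
\begin{equation}\label{eq:sym}
\cM(\val\circ\mPsi^\T\vp)\,\vq=\frac1K\sum_j\alpha_j\ip{\vpsi_j}{\vp}\ip{\vpsi_j}{\vq}\vpsi_j=\cM(\val\circ\mPsi^\T\vq)\,\vp .
\end{equation}
Write $\tilde z_j=\ip{\vpsi_j}{\vz}$. The Jacobian of $\vg\mapsto\mW(\vv)\vz$ is therefore
\begin{equation}\label{eq:jac}
\cM_0(\val\circ\mPsi^\T\vz)+\frac\zeta N\mI-\frac{\vv\vz^\T}{2N},\qquad
\zeta:=\frac1K\sum_j\Big(\alpha_j-\frac12\ip{\vpsi_j}{\vv}\Big)\tilde z_j .
\end{equation}
We bound the mean squared Frobenius norm of each term. For the third term it is $O(\|\vz\|^2/N)$.

The gradient of $\zeta$ is $\cM(\varphi''(\mPsi^\T\vv))\vz-\vz/2$, so $\Var\zeta\le4\|\vz\|^2$. Also $\E\zeta=-\frac1{2K}\sum_j\nu_jf(\nu_j)\tilde z_j$, and by \eqref{eq:z},
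\[
(\E\zeta)^2\le(\vz^\T\mH\vz)\,\frac1{4K}\sum_j\nu_j^2f(\nu_j)\le65k .
\]
So the second term contributes at most $(4\|\vz\|^2+65k)/N$.

The first term contributes at most $\|\vz\|^2/D$ by \eqref{eq:div}. For the coherence bound, take $j\ne l$. Then $|\operatorname{Cov}(\alpha_j,\alpha_l)|\le\mu$, because functions of two jointly normal variables are no more correlated than the variables themselves (expand in Hermite polynomials). Moreover $|\E\alpha_j|\le|\nu_j|/2$. By the equality in \eqref{eq:coh}, the first term contributes at most
\[
\frac{\|\vz\|^2}K+\frac1{K^2}\sum_{j,l}Q_{jl}|\tilde z_j||\tilde z_l|\Big(\frac{|\nu_j\nu_l|}4+\mu\Big)\le\Big(\frac1K+\mu^2m+\mu\Big)\|\vz\|^2 .
\]
Here we used $Q_{jl}\le\mu^2$ for the first part of the sum and $\|\mQ\|\le K$ for the second. The Poincar\'e inequality now gives \eqref{eq:e3}.

\medskip\noindent{\it Proof of \eqref{eq:e4}.} Let $\|\cdot\|_{[n]}=s_1+\dots+s_n$ be the Ky Fan norm, so that $s_n\le\|\cdot\|_{[n]}/n$. Put $\mX=\cM(\val\circ\mPsi^\T\vg')$. By the Maurey--Pisier inequality and \eqref{eq:der},
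\begin{equation}\label{eq:mp}
\E\|\mW(\vv)-\overline\mW\|_{[n]}\le\frac\pi2\big(\E\|\mX\|_{[n]}+\sqrt5\big).
\end{equation}
Condition on $\vg$, and let $\mSig=\E_{\vg'}\mX^2$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with orthonormal eigenvectors $\vq_1,\vq_2,\dots$. By \eqref{eq:sym},
\begin{equation}\label{eq:Sig}
\vq^\T\mSig\vq=\|\cM(\val\circ\mPsi^\T\vq)\|_F^2\qquad\text{for all }\vq .
\end{equation}
Let $\mPi$ project onto the orthogonal complement of $\vq_1,\dots,\vq_r$. Then $\E_{\vg'}(\mPi\mX\mPi)^2\preceq\lambda_{r+1}\mI$. H\"older's inequality and the Khintchine inequality with $p=\lceil\Lambda\rceil$ give
\[
\E_{\vg'}\|\mPi\mX\mPi\|_{[n]}\le n(N/n)^{1/(2p)}\sqrt{2p\lambda_{r+1}}\le4n\sqrt{\Lambda\lambda_{r+1}} .
\]
The nuclear norm of $\mX-\mPi\mX\mPi=(\mI-\mPi)\mX+\mPi\mX(\mI-\mPi)$ is at most $2\sum_{i\le r}\|\mX\vq_i\|$. Consequently
\begin{equation}\label{eq:kf}
\frac1n\E_{\vg'}\|\mX\|_{[n]}\le4\sqrt{\Lambda\lambda_{r+1}}+\frac2n\sum_{i\le r}\sqrt{\lambda_i}.
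\end{equation}

Let $\vp=\mPsi\val/K$. Then $\|\vp\|^2\le N$ and $\tr\cM(\val\circ\mPsi^\T\vq)=\ip{\vp}{\vq}$. By \eqref{eq:div} and \eqref{eq:Sig}, $\mSig\preceq\mI/D+\vp\vp^\T/N$. Thus $\lambda_1\le2$ and $\lambda_2\le1/D$, and \eqref{eq:kf} with $r=1$ is $O(\varepsilon_D)$.

By \eqref{eq:coh}, we also have $\mSig\preceq\mI/K+K^{-2}\mPsi\diag(\val)\mQ\diag(\val)\mPsi^\T$. The last matrix has Frobenius norm at most $\|\mQ\|_F/K\le\mu\sqrt N$. Thus $\lambda_i\le1/K+\mu\sqrt{N/i}$, and \eqref{eq:kf} with $r=n$ is
\[
O\big(\sqrt{\Lambda/K}+(\Lambda^2\mu^2N/n)^{1/4}\big)=O(\varepsilon_\mu).
\]
Together with \eqref{eq:mp}, this proves \eqref{eq:e4}.

\subsection*{Step 3: conclusion}
We first check that
\begin{equation}\label{eq:small}
\varepsilon\lesssim\frac{\gamma^4m}{\sqrt{C_0}\,k}.
\end{equation}
Put $B=C_0A^{10}\gtrsim C_0\gamma^{-10}$, so that $m_*\le m/B$. If the second expression attains the minimum in \eqref{eq:mstar}, then each of the three summands of $\gamma\varepsilon_\mu$ is at most $m/(\sqrt Bk)$, which gives \eqref{eq:small}. If the first does, then $\sqrt{\Lambda/D}\le m/(Bk)$. In addition, \eqref{eq:div} gives
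\[
\gamma^2\le\vh^\T\cM(\bm1_S)\vh\le k/N+\sqrt{k/D},
\]
so $k/D\ge\gamma^4/4$. Hence $m^2\ge B^2k^2/D\ge B^2\gamma^4k/4$, that is, $1/(\gamma^2m)\le4m/(B^2\gamma^6k)$. Again \eqref{eq:small} follows.

By the definition of $V$,
\[
\|(\mI-\mP_V)\vb\|\le\|\vb-\mW(\vu)\vz\|+s_{2n+1}(\mW(\vu))\,\|\vz\| .
\]
By Weyl's inequality,
\[
s_{2n+1}(\mW(\vu))\le s_n(\mH_0)+s_n(\mW(\vv)-\overline\mW)+\|\overline\mW-\mH_0\|+\|\mW(\vu)-\mW(\vv)\| .
\]
Combining \eqref{eq:mean}--\eqref{eq:e4} with \eqref{eq:small} and $k/N\lesssim\gamma^4/C_0$, we obtain
\[
\E\|(\mI-\mP_V)\vb\|\le\frac{\gamma^2}{16}+O\left(\sqrt{\frac kN}+\Big(\varepsilon+\frac mN\Big)\frac k{\gamma^2m}\right)
\le\frac{\gamma^2}{16}+O\Big(\frac{\gamma^2}{\sqrt{C_0}}\Big)\le\frac{\gamma^2}8
\]
for large $C_0$. With probability at least $3/4$, therefore, $\|(\mI-\mP_V)\vb\|\le\gamma^2/2$. On that event,
\[
\beta\|\mP_V\vh\|\ge\ip{\mP_V\vb}{\vh}\ge\beta^2-\gamma^2/2\ge\beta^2/2,
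\]
so $\|\mP_V\vh\|\ge\gamma/2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Condition on the first $t-1$ rounds. Put $\vh=\vx-\vx_{t-1}$, $\vh_\perp=(\mI-\mP_U)\vh$ and $\varrho=4\|\vx-\cF(\vx)\|+6\sigma$. We claim that
\begin{equation}\label{eq:perp}
\E\|\vh_\perp\|^2\le(1-\gamma^2/8)\|\vh\|^2+\gamma^2\varrho^2/8 .
\end{equation}
This is immediate if $\|\vh\|\le\varrho$, so assume $\|\vh\|>\varrho$.

If $\|\vh\|_{(k)}<\gamma\|\vh\|$, then stability gives
\[
\|\vh_\perp\|\le\|\vx-\cF(\vx_{t-1})\|\le\|\vx-\cF(\vx)\|+A\gamma\|\vh\|\le\|\vh\|/2,
\]
which implies \eqref{eq:perp}.

Otherwise, let $\bar\vh=\vh/\|\vh\|$ and $\vp=\mPhi_{2t-1}\bar\vh$, so that $\vr=\|\vh\|\vp+\ve_{2t-1}$. The matrix $\mPhi_{2t-1}(\mI-\bar\vh\bar\vh^\T)$ is independent of $\vp$. Given $\vp$, the vector $\vu$ thus has the law of $a\bar\vh+(\mI-\bar\vh\bar\vh^\T)\vg$ with $a=\ip{\vp}{\vr}/\|\vr\|$. By Chebyshev's inequality, $\sqrt m/2\le\|\vp\|\le2\sqrt m$ with probability at least $0.9$. On this event $\|\ve_{2t-1}\|\le\|\vh\|\|\vp\|/3$, and so $\|\vp\|/2\le a\le\|\vp\|$. Lemma~\ref{lem:key} applies, and $\|\vh_\perp\|^2\le(1-\gamma^2/4)\|\vh\|^2$ with overall probability at least $1/2$. Since $\|\vh_\perp\|\le\|\vh\|$ always, \eqref{eq:perp} follows.

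Now condition also on $U$. Let $\mB$ be an orthonormal basis matrix for $U$, with $d\le2n+1\le\gamma^2m/32$ columns. The least squares step gives
\[
\vx-\vx_t=\vh_\perp-\mB(\mPhi_{2t}\mB)^\dagger(\mPhi_{2t}\vh_\perp+\ve_{2t}).
\]
The two terms are orthogonal. The $m\times d$ Gaussian matrix $\mPhi_{2t}\mB$ is independent of $\mPhi_{2t}\vh_\perp$ and is invariant under rotations of $\R^m$. By the formula for the mean of an inverse Wishart matrix, its pseudoinverse has mean squared Frobenius norm $d/(m-d-1)\le\gamma^2/16$. The conditional mean of $\|\vx-\vx_t\|^2$ is therefore at most $\|\vh_\perp\|^2+\frac{\gamma^2}{16}(\|\vh_\perp\|^2+\sigma^2)$. With \eqref{eq:perp}, this yields
\[
\E\|\vx-\vx_t\|^2\le\Big(1-\frac{\gamma^2}{16}\Big)\E\|\vx-\vx_{t-1}\|^2+\frac{\gamma^2}{16}(3\varrho^2+\sigma^2).
\]
Iterate, using $\gamma^2/16=1/(256A^2)$ and $3\varrho^2+\sigma^2\le96\|\vx-\cF(\vx)\|^2+217\sigma^2$. The statement about $\cF_0$ follows from Lemma~\ref{lem:F0}. \qed

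\section{Proof of Lemma~\ref{lem:rand}}\label{app:rand}
On the space of traceless symmetric matrices, let $\mathcal P_i$ be the orthogonal projector onto those that are diagonal in the basis $\mPsi_i$. It has rank $N-1$. The sum $\sum_i\mathcal P_i$ is the frame operator of the family whose Gram matrix is $\mG$, so $K/D=\|\sum_i\mathcal P_i\|$.

The operator $\E\mathcal P_i$ commutes with conjugation by the orthogonal matrices that fix $\vx$. Under this group the space splits into three inequivalent irreducible parts, and $\E\mathcal P_i$ is a scalar on each.
\begin{itemize}
\item On the span of $\vx\vx^\T-\mI/N$, the scalar is $(\|\vc_i\|_4^4-1/N)/(1-1/N)\le\|\vc_i\|_4^4$.
\item On $\{\vx\vz^\T+\vz\vx^\T:\vz\perp\vx\}$, it is $2\sum_j\ip{\vpsi_j}{\vx}^2\,\E\ip{\vpsi_j}{\vz}^2\le2/(N-1)$, where $\|\vz\|=1$ and the sum runs over the atoms of $\mPsi_i$.
\item On the traceless symmetric matrices on $\vx^\perp$, a space of dimension $(N-2)(N+1)/2$, it is at most $2/(N-2)$, because $\E\mathcal P_i$ has trace $N-1$.
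\end{itemize}
Since $\|\vc_i\|_4^4\ge1/N$, we get $\|\sum_i\E\mathcal P_i\|\le\eta:=4\sum_i\|\vc_i\|_4^4$. The matrix Chernoff bound \cite{tropp} states that a sum of independent positive semi-definite contractions in dimension at most $N^2$, whose mean has norm at most $\eta$, has norm at least $s\ge e\eta$ with probability at most $N^2(e\eta/s)^s$. Take $s=\max(e^2\eta,3\log N)$. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$ on $\R^N$, with the $L^2$ norm of the uniform probability measure on the sphere. Let $\vc$ have the law of the $\vc_i$. Let $Y_\ell\in\mathcal H_\ell$ represent the functional $Y\mapsto\E Y(\vc)$ on $\mathcal H_\ell$, and put $a_\ell=\|Y_\ell\|^2$, so that $a_0=1$. We use the fact that a coordinate $\xi$ of a uniform unit vector in $\R^d$ satisfies $\E|\xi|^\ell\le(\ell/d)^{\ell/2}$.

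\subsection*{Step 1: harmonics of a sparse vector}
We show that
\begin{equation}\label{eq:al}
a_1=a_2=a_3=0,\qquad a_\ell\le\ell^{5\ell}(N^3/k^2)^{\ell/4}\quad(4\le\ell\le R).
\end{equation}
Write $Y\in\mathcal H_\ell$ as $Y(\vc)=\ip{\bm T}{\vc^{\otimes\ell}}$, where $\bm T$ is a symmetric traceless tensor. Then
\[
\|Y\|^2=\frac{\ell!\,\|\bm T\|_F^2}{N(N+2)\cdots(N+2\ell-2)}\ge N^{-\ell}\|\bm T\|_F^2 .
\]
An entry of $\E\vc^{\otimes\ell}$ depends only on the partition $\pi$ of $\{1,\dots,\ell\}$ that records which indices are equal. Call this entry $v(\pi)$. It vanishes if $\pi$ has a block of odd size. By H\"older's inequality it is at most $(k/N)^{|\pi|}(\ell/k)^{\ell/2}$, where $|\pi|$ is the number of blocks.

Let $\bm\delta_\pi$ be the indicator tensor of the index tuples that are constant on each block of $\pi$, so that $\|\bm\delta_\pi\|_F=N^{|\pi|/2}$. M\"obius inversion gives $\E\vc^{\otimes\ell}=\sum_\pi w(\pi)\bm\delta_\pi$, where $w(\pi)$ is a combination of the $v(\pi')$ over the refinements $\pi'$ of $\pi$. Splitting a block into $j$ parts contributes a factor of absolute value $(j-1)!$ to the coefficient. A set of size $b$ has at most $b^b$ ordered partitions, so the absolute values of the coefficients sum to at most $\ell^\ell$. Hence
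\[
|w(\pi)|\le\ell^\ell(k/N)^{|\pi|}(\ell/k)^{\ell/2},
\]
and $w(\pi)=0$ if $\pi$ has an odd block. If $\pi$ has a block of size two, then $\ip{\bm T}{\bm\delta_\pi}=0$, since $\bm T$ is traceless. Only partitions whose blocks all have size at least four remain. There are none for $1\le\ell\le3$, and in general there are at most $\ell^\ell$, each with $|\pi|\le\ell/4$. As $k\ge\sqrt N$,
\[
|\E Y(\vc)|\le\|\bm T\|_F\,\ell^{5\ell/2}k^{-\ell/2}(k/\sqrt N)^{\ell/4},
\]
which proves \eqref{eq:al}.

\subsection*{Step 2: the low-degree expansion}
Fix $\vx$ and consider one dictionary. For $Y\in\mathcal H_\ell$, the function $Y(\mPsi_i^\T\vx)$ is a polynomial of degree $\ell$ in $\mPsi_i$. Under Haar measure it is orthogonal to all polynomials of lower degree. Indeed, these functions form an irreducible representation under right multiplication, so their projection onto the polynomials of lower degree is zero or injective. Rotations of a coordinate plane act on $\mathcal H_\ell$ with top frequency $\ell$, and on those polynomials with smaller frequencies, so the projection is zero.

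Expanding $\E_0[P\mid\mPsi_i^\T\vx]$ in spherical harmonics now gives, for any polynomial $P$ in $\mPsi_i$, the finite sum
\[
\E_1[P\mid\vx]=\sum_\ell\E_0\big[P\cdot Y_\ell(\mPsi_i^\T\vx)\big].
\]
For a second unit vector $\vx'$ and $\rho=\ip{\vx}{\vx'}$, the Funk--Hecke formula gives
\[
\E_0\big[Y_\ell(\mPsi_i^\T\vx)Y_\ell(\mPsi_i^\T\vx')\big]=a_\ell\,p_\ell(\rho),
\]
where $p_\ell$ is the Gegenbauer polynomial normalized by $p_\ell(1)=1$.

For one row $\bm\phi$ of $\mPhi$ and its measurement $y$, the corresponding functions are $h_j(\ip{\bm\phi}{\vx})h_j(y)$, where the $h_j$ are the orthonormal Hermite polynomials. They have degree $2j$, they are orthogonal to lower degrees, and their inner product for $\vx$ and $\vx'$ is $\rho^j$.

Given $\vx$, all dictionaries and rows are independent. Multiply their expansions, keep the terms of total degree at most $R$, and average over $\vx$. This gives a polynomial $L$ with $\E_1P=\E_0[PL]$ for every $P$ of degree at most $R$. Thus $(\E_1P-\E_0P)^2\le(\E_0L^2-1)\Var_0P$. With $\vx,\vx'$ independent and uniform,
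\begin{equation}\label{eq:L}
\E_0L^2=\E\sum_{2j+\ell_1+\dots+\ell_K\le R}\binom{M+j-1}{j}\rho^j\prod_{i=1}^Ka_{\ell_i}p_{\ell_i}(\rho).
\end{equation}

\subsection*{Step 3: summation}
Laplace's formula states that $p_\ell(\rho)=\E_\xi(\rho+\mathrm i\sqrt{1-\rho^2}\,\xi)^\ell$, where $\xi$ is a coordinate of a uniform unit vector in $\R^{N-1}$. So $|p_\ell(\rho)|\le r^\ell$ for $\ell\le R$, where $r=|\rho|+\sqrt{R/(N-1)}$. Moreover $\E r^s\le r_0^s$ for $0\le s\le R$, where $r_0=3\sqrt{R/N}\le1/2$. By \eqref{eq:al},
\[
a_\ell r_0^\ell\le\vartheta^\ell,\qquad\vartheta:=3R^{11/2}(N/k^2)^{1/4}\le1/2 .
\]
Bounding each term of \eqref{eq:L} in absolute value, we conclude that
\[
\E_0L^2\le(1-r_0)^{-M}\Big(1+\sum_{\ell\ge4}\vartheta^\ell\Big)^K\le\exp(2Mr_0+2K\vartheta^4).
\]
This is the stated bound. \qed

\end{document}
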